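# CPAB Transformations: Third-Order Approximation of Generic Smooth Flows and a Criterion for Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

CPAB transformations are the time-one maps of continuous piecewise-affine velocity fields. We improve two parts of the main theorem on them, due to Freifeld et al. The first part is convergence. Take a $C^4$ field on $[0,1]^n$ that is tangent to the boundary and has nondegenerate zeros. We approximate its time-one map uniformly within $O(N^{-3/n})$ on a shape-regular tessellation with at most $N$ cells, whereas interpolating the field gives $O(N^{-2/n})$. For an open dense set of such fields, no shape-regular tessellation achieves a better order. The second part is differentiability. We characterize, in every dimension, the piecewise-affine fields whose flows are $C^1$ in the interior of the domain at all times. We show that almost every field qualifies, both on $\mathbb R^n$ and under the zero-normal boundary constraint, provided in the latter case that no cell meets two opposite sides. This answers the 3D question of Aflalo and Freifeld for grids with at least two boxes per axis.

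## 1. Introduction

A finite-dimensional space of transformations is useful when its members are well behaved and few parameters suffice to reproduce a given deformation. Freifeld, Hauberg, Batmanghelich and Fisher [6, 7] built such spaces by integrating Continuous Piecewise-Affine (CPA) velocity fields, and called the resulting maps CPA-Based (CPAB). Their Theorem 1 addresses both requirements. Part (iii) says that CPAB transformations are diffeomorphisms. Part (vi) says that, under refinement, they approximate the time-one maps of differentiable stationary fields. However, part (vi) comes with no rate. Moreover, part (iii) needs an extra hypothesis, which has been shown to hold almost surely only in 1D and 2D [1].

We provide: 1) a third-order rate for $C^4$ fields with nondegenerate zeros; 2) a matching lower bound for generic fields and shape-regular tessellations; 3) a necessary and sufficient condition for a CPA flow to be differentiable at all times; 4) a proof that this condition holds almost surely in every dimension, under a mild assumption on the tessellation.

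Throughout, $n\ge1$ is arbitrary and $\Omega=[0,1]^n$, except that Theorem 1 also allows $\Omega=\mathbb R^n$. Other boxes reduce to the cube by scaling the axes.

**CPA fields and their flows.** A tessellation $\mathcal P$ is a face-to-face decomposition of $\Omega$ into $N_c<\infty$ convex polyhedra, called cells. On the cube, the cells are simplices. We call $\mathcal P$ *$\sigma$-regular* if the diameter of each cell is at most $\sigma$ times its inradius. A field on the cube is *tangent* if, for each $i$, its $i$th component vanishes on the sides $x_i=0$ and $x_i=1$.

As in [6], $\mathcal V$ is the space of CPA fields on $\mathcal P$, $\mathcal V^\partial$ is its subspace of tangent fields, and $v^\theta$ is the field with linear coordinates $\theta$. Its flow is $\phi^\theta(x,t)$, and $T^\theta=\phi^\theta(\cdot,1)$. Our targets come from $\mathcal X$, the Banach space of tangent $C^4$ fields on the cube. The flow of $v\in\mathcal X$ is $\phi$, and $T=\phi(\cdot,1)$.

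**From second order to third.** Interpolating $v$ on cells of size $h$ gives a velocity error of $O(h^2)$, and hence the same bound for $T^\theta-T$. We choose the vertex velocities differently, so that the leading error averages out along trajectories. The difficulty is that a trajectory may run parallel to cell boundaries.

For example, take $v(x,y)=(1+y^2/2,\,0)$ on a planar grid of squares, each cut by both diagonals. Along a horizontal line through the centers of the squares, the interpolant is too fast by $h^2/16$ on average. However,
$$y^2=\tfrac12(x+y)^2+\tfrac12(x-y)^2-x^2$$
expresses the nonlinearity through three families of lines that all trajectories cross. Using it amounts to lowering the speed at each center by $h^2/8$. The average error then vanishes on every horizontal line. In § 3.1 we do this for arbitrary fields and dimensions.

*Remark 1.* The gain is in the transformation. The velocity error itself remains of order $h^2$.

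**A matching lower bound.** A time-one map need not determine its field, so $T^\theta\approx T$ does not force $v^\theta\approx v$. Our lower bound therefore assumes nothing about the size or the Lipschitz constant of $v^\theta$. It rests on the fact that $T^\theta$ commutes with its own flow.

**Differentiability.** The only obstruction is a trajectory that stays for some time where $v^\theta$ is not differentiable. From 3D onward, such a trajectory may curve inside a face. In addition, the boundary constraint may restrict the velocities at all vertices of that face. We handle both issues by a dimension count.

## 2. Related Work

**Differentiability of CPAB transformations.** The closest work is that of Aflalo and Freifeld [1]. They give counterexamples to Theorem 1(iii) of [6, 7]. They also show that the flow is differentiable if every trajectory spends zero time on the interfaces where the Jacobian jumps, and they verify this almost surely in 1D and on the standard 2D tessellations. They state as an unproved expectation that the same holds for five-tetrahedron grids in 3D, including under zero-normal constraints. We repeat their sufficiency argument for completeness. The converse in general dimension and the almost-sure result for $n\ge3$ are our additions. Directional derivatives of nonsmooth flows are studied more generally in [9].

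**Approximation by piecewise-affine fields.** The second-order bound from interpolation and Grönwall's inequality is standard; see Asarin, Dang and Girard [3]. We know of no better order for CPAB transformations, and of no earlier lower bound. Fine tessellations have recently become practical in 2D and 3D [2], which makes rates relevant.

**Borrowed tools.** Removing an oscillatory error by integrating it along trajectories is the method of averaging [11]. Expanding polynomials in powers of linear forms is classical in ridge approximation [10]. Grading a mesh toward exceptional points comes from finite elements [4]. The tight sets in our dimension count are modeled on the structural analysis of generic matrices [8].

## 3. The Proposed Construction and Its Guarantees

All proofs are in the Supplemental Material that follows the references. We write $\|\cdot\|$ for the essential supremum over $\Omega$. The positive constants $C$ and $c$ depend only on $n$ and $v$, unless stated otherwise.

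### 3.1. Corrected CPA Velocity Fields

With $e_i$ the standard basis vectors, let
$$\mathcal N_n=\{e_i\}\cup\{e_i\pm e_j:i<j\}\cup\{e_i+e_j+e_k:i<j<k\}.$$

**Lemma 1.** *The polynomials $(\nu\cdot\xi)^3$, $\nu\in\mathcal N_n$, form a basis of the cubic forms on $\mathbb R^n$.*

For $h\in\{\frac12,\frac13,\dots\}$, cut $\Omega$ by the hyperplanes $\nu\cdot x\in h\mathbb Z$, $\nu\in\mathcal N_n$. If $n\ge3$, subdivide the result barycentrically. Denote this tessellation by $\mathcal Q_h$, and interpolation at its vertices by $I_h$. In 1D, $\mathcal Q_h$ is the uniform grid. In 2D, it is the grid with four triangles per square used in [6].

Fix $v\in\mathcal X$ and put $\rho=(|v|^2+h^2)^{1/2}$. We describe how to approximate a field $w\in\mathcal X$ along the trajectories of $v$; the basic case is $w=v$. With $H=D^2w(x)$, and with $v$ and $\rho$ evaluated at $x$, set
$$S_x(\xi)=\tau H[\xi,\xi]-\tau^2H[\xi,v]+\tfrac13\tau^3H[v,v],\qquad \tau=\frac{v\cdot\xi}{\rho^2}.\tag{1}$$
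This is a vector-valued cubic form in $\xi$. By Lemma 1, there are unique $a_\nu(x)\in\mathbb R^n$ with
$$S_x(\xi)=\tfrac13\sum_\nu a_\nu(x)(\nu\cdot\xi)^3 .$$
Let $\beta$ be the 1-periodic function equal to $\frac12s(1-s)-\frac1{12}$ on $[0,1]$. The *corrected interpolant* of $w$ is
$$w_h=I_h(w+p),\qquad p(x)=h^2\sum_\nu\big(\nu\cdot v(x)\big)\,a_\nu(x)\,\beta(\nu\cdot x/h).\tag{2}$$

**Lemma 2.** *Suppose $|D^kw|\le K\rho^{2-k}$ for $k=2,3,4$. Then $w_h$ is tangent, and*
$$e:=w_h-w=Dq\,v+r$$
*with $q\in C^{1,1}$ and $r$ Lipschitz. Almost everywhere, with $C$ depending also on $K$,*
$$|D^ke|\le Ch^{2-k},\quad |D^kr|\le \frac{Ch^{3-k}}{\rho}\quad(k=0,1),\qquad |D^kq|\le \frac{Ch^{3-k}}{\rho}\quad(k=0,1,2).$$
*The fields $e,q,r$ vanish on every cell on which $w$ is affine.*

The term $Dq\,v$ is a derivative along trajectories, so its effect does not accumulate.

**Lemma 3.** *Let $u$ be a tangent $L$-Lipschitz field with flow $\phi^u$. Suppose $e=u-v=Dq\,v+r$, with $q\in C^{1,1}$ and $r$ Lipschitz. Put $g=r-Dq\,e$ and $\Delta_t=\phi^u(\cdot,t)-\phi(\cdot,t)$. For $t\in[0,1]$, with $C$ depending also on $L$,*
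$$|\Delta_t(x)|\le C\max_{0\le s\le1}(|q|+|g|)(\phi^u(x,s)),\qquad \|D\Delta_t\|\le C\big(\|q\|+\|g\|+\|Dq\|+\|Dg\|\big).$$

### 3.2. The Resulting Transformations

Let $\Sigma\subset\operatorname{int}\Omega$ be the set where $v^\theta$ is not differentiable. We say that $v^\theta$ *slides* if some trajectory stays in $\Sigma$ throughout a time interval of positive length. A zero of $v^\theta$ in $\Sigma$ counts as such a trajectory.

**Theorem 1.** *Let $\Omega=\mathbb R^n$ and $v^\theta\in\mathcal V$, or let $\Omega=[0,1]^n$ and $v^\theta\in\mathcal V^\partial$.*

*(i) If $v^\theta$ does not slide, then $\phi^\theta(\cdot,t)$ is a $C^1$ diffeomorphism of $\operatorname{int}\Omega$ for every $t$.*

*(ii) If $v^\theta$ slides, then the times $t$ at which $\phi^\theta(\cdot,t)$ is differentiable throughout $\operatorname{int}\Omega$ form a discrete subgroup of $\mathbb R$.*

*(iii) If $\Omega=\mathbb R^n$, the sliding fields have Lebesgue measure zero in every linear subspace of $\mathcal V$ that contains the constant fields.*

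*(iv) If $\Omega=[0,1]^n$ and no cell meets two opposite sides, the sliding fields have Lebesgue measure zero in $\mathcal V^\partial$.*

A zero $z\in\Omega$ of $v$ is *nondegenerate* if $Dv(z)$ is invertible.

**Theorem 2.** *Let $v\in\mathcal X$.*

*(i) On each $\mathcal Q_h$ there is $v^\theta\in\mathcal V^\partial$ such that*
$$|\phi^\theta(x,t)-\phi(x,t)|\le\frac{Ch^3}{h+|v(x)|}\qquad(x\in\Omega,\ 0\le t\le1).$$

*(ii) Suppose all zeros of $v$ are nondegenerate. For every large $N$ there are a $\sigma_n$-regular tessellation with at most $N$ cells and a field $v^\theta\in\mathcal V^\partial$ such that, for $0\le t\le1$,*
$$\|\phi^\theta(\cdot,t)-\phi(\cdot,t)\|\le CN^{-3/n},\qquad \|D\phi^\theta(\cdot,t)-D\phi(\cdot,t)\|\le CN^{-2/n}.$$
*Here $\sigma_n$ depends only on $n$.*

*In both parts, $T^\theta$ can be taken to be a $C^1$ diffeomorphism of $\operatorname{int}\Omega$.*

For the lower bound we need to exclude targets with affine symmetries. Write $T^2=T\circ T$. Given affine fields $f_0,f_1,f_2$, let
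$$R_k=D(T^k)\,f_0-f_k\circ T^k,\qquad k=1,2.\tag{3}$$
Call $T$ *rigid* at $x$ if $T(x)\ne x$, and if $R_1,R_2$ and their first and second derivatives all vanish at $x$ only when $f_0=f_1=f_2=0$.

**Lemma 4.** *The fields $v\in\mathcal X$ with the following three properties form an open dense set $\mathcal X_{\rm gen}$:*

*(a) all zeros of $v$ are nondegenerate;*

*(b) $T$ is rigid at some interior point;*

*(c) at some interior point, $D^2v[\xi,\xi]\neq0$ for all $\xi\ne0$.*

Let $\operatorname{per}(\mathcal P)$ be the sum of the surface measures of the cells. In 1D it equals $2N_c$.

**Theorem 3.** *For each $v\in\mathcal X_{\rm gen}$ there is $c>0$ such that the following hold for every tessellation $\mathcal P$ and every $v^\theta\in\mathcal V^\partial$.*

*(i) $\|T^\theta-T\|\ge c\operatorname{per}(\mathcal P)^{-3}$. If $\mathcal P$ is $\sigma$-regular, then $\|T^\theta-T\|\ge c\,\sigma^{-3(n-1)}N_c^{-3/n}$.*

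*(ii) If $n\le3$, then $\max_{0\le t\le1}\|\phi^\theta(\cdot,t)-\phi(\cdot,t)\|\ge cN_c^{-3/n}$, whatever the shapes of the cells.*

**Corollary 1.** *Fix $v\in\mathcal X_{\rm gen}$ and $\sigma\ge\sigma_n$. The infimum of $\|T^\theta-T\|$, over all $\sigma$-regular tessellations with at most $N$ cells and all $v^\theta\in\mathcal V^\partial$, has exact order $N^{-3/n}$ as $N\to\infty$.*

## 4. Applications and Results

**Sampling diffeomorphisms in 3D.** Take a face-to-face five-tetrahedron subdivision of a grid with at least two boxes per axis. By Theorem 1, any prior with a density on $\mathcal V^\partial$ almost surely yields a $C^1$ diffeomorphism of the open box, as expected in [1]. On $\mathbb R^3$, the same holds for the full space $\mathcal V$ and for its volume-preserving subspace, since both contain the constants.

**The role of the hypotheses.** The assumption in Theorem 1(iv) cannot be dropped. In a $2\times1$ planar grid with four triangles per rectangle, tangent fields are horizontal on the middle edge. With positive probability, such a field has a zero on that edge while its Jacobian jumps across it.

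Nor can "tangent" be replaced by "zero on $\partial\Omega$". A corner box of a five-tetrahedron grid has only one vertex in $\operatorname{int}\Omega$. Let $u$ be the velocity there and $\lambda$ its barycentric coordinate. Some interior face then separates a cell where $v^\theta=0$ from one where $v^\theta=\lambda u$. Near that face, $T^\theta$ equals $x$ on one side and $x+\lambda(x)u\int_0^1e^{t\nabla\lambda\cdot u}dt$ on the other. Thus it is not differentiable unless $u=0$.

**Image warping on uniform grids.** If $n\ge2$ and the zeros of $v\in\mathcal X$ are nondegenerate, then $1/|v|$ is integrable. Theorem 2(i) therefore gives mean displacement error $O(h^3)$. In 2D this needs no change to the tessellations of [6].

**Time warping.** In 1D every tessellation is 2-regular, so $N^{-3}$ is the exact generic order over all choices of knots. Nonuniform knots are needed to reach it. Indeed, on the uniform grid, any $T^\theta$ with $v^\theta\in\mathcal V^\partial$ and $\|T^\theta-T\|\le h/2$ is linear on some interval $[0,ch]$. Its error is then at least of order $h^2$ whenever $T''(0)\ne0$.

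## 5. Conclusion

For generic tangent $C^4$ fields, accuracy $\varepsilon$ requires on the order of $\varepsilon^{-n/3}$ shape-regular cells, and that many suffice. The interpolation bound asks for $\varepsilon^{-n/2}$. Under the hypotheses of Theorem 1, CPAB transformations are almost surely diffeomorphisms of the interior in every dimension. We have not determined the rate on five-tetrahedron grids or under volume preservation. We also do not know whether elongated cells can improve the rate for the time-one map alone when $n\geq2$.

# Supplemental Material

Faces are relatively open. The flow of a tangent Lipschitz field exists for all times, is bi-Lipschitz, and preserves both the cube and its interior.

## A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The span contains each $\xi_i^3$. From $(\xi_i\pm\xi_j)^3$ we then obtain $\xi_i^2\xi_j$ and $\xi_i\xi_j^2$. From $(\xi_i+\xi_j+\xi_k)^3$ we obtain $\xi_i\xi_j\xi_k$. Finally, $|\mathcal N_n|=n+n(n-1)+\binom n3$ is the number of cubic monomials. ∎

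**Proof of Lemma 2.** Put $c_\nu=(\nu\cdot v)a_\nu$.

*The coefficients.* Say that $f$ has order $m$ if $|D^kf|\le C\rho^{m-k}$ for $k=0,1,2$. Orders add under multiplication. Since $\rho$ is bounded, $v$ has order 1 and $\rho^{-2}$ has order $-2$. By hypothesis, $H$ has order 0. Thus, by (1), $a_\nu$ has order $-1$ and $c_\nu$ has order 0.

We can write $S_x(\xi)=\int_0^\tau H[\xi-sv,\xi-sv]\,ds$. The derivative of $\tau$ with respect to $\xi$ in the direction $v$ is $1-h^2/\rho^2$. Differentiating $S_x$ in this direction gives
$$\sum_\nu c_\nu(\nu\cdot\xi)^2=H[\xi,\xi]-\frac{h^2}{\rho^2}H[\xi-\tau v,\xi-\tau v].\tag{4}$$
Note that $|\tau v|\le|\xi|$ and $h\le\rho$.

*Interpolation.* Inside a cell, no $\nu\cdot x/h$ is an integer, so $\beta''=-1$ in every term of $p$. Hence
$$D^2p[\xi,\xi]=-\sum_\nu c_\nu(\nu\cdot\xi)^2+O(h/\rho)|\xi|^2 .$$
By (4), $|D^2(w+p)|\le Ch/\rho$ in each cell. Since $\rho\ge h$ and $|D\rho|\le C$, the function $\rho$ varies by a bounded factor on a cell.

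The cells have finitely many shapes. On each of them, the standard estimate [5] gives $\sup|D^k(I_hf-f)|\le Ch^{2-k}\sup|D^2f|$ for $k=0,1$. Therefore
$$|D^k(e-p)|\le Ch^{3-k}/\rho\qquad(k=0,1).\tag{5}$$
Together with $|D^kp|\le Ch^{2-k}$, this gives the bounds on $e$.

*The decomposition.* The function $\beta$ is Lipschitz and has mean zero. So $B(s)=\int_0^s\beta$ is periodic and $C^{1,1}$. Let
$$q=h^3\sum_\nu a_\nu B(\nu\cdot x/h),\qquad r=(e-p)-h^3\sum_\nu (Da_\nu\,v)\,B(\nu\cdot x/h).$$
The product rule gives $e=Dq\,v+r$. The bounds on $q$ hold because $a_\nu$ has order $-1$ and $h\le\rho$. The bounds on $r$ follow from (5), $|Da_\nu\,v|\le C/\rho$ and $|D(Da_\nu\,v)|\le C/\rho^2$. If $w$ is affine on a cell, then all $a_\nu$ vanish there, and so do $p,e,q,r$.

*Tangency.* Let $x_i\in\{0,1\}$. Then $v_i(x)=0$. Since $w_i$ vanishes on this side, the $i$th component of $H[\xi,\xi]$ vanishes whenever $\xi_i=0$. By the integral formula, so does the $i$th component of $S_x(\xi)$.

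Let a prime denote deletion of the $i$th coordinate. For each $\nu\ne e_i$ we have $\nu'=\epsilon_\nu\mu$, with $\epsilon_\nu=\pm1$ and $\mu\in\mathcal N_{n-1}$. Lemma 1 in dimension $n-1$ gives
$$\sum_{\nu:\,\nu'=\pm\mu}\epsilon_\nu(a_\nu)_i=0\qquad\text{for each }\mu .$$
For these $\nu$ we have $\nu\cdot v=\epsilon_\nu\,\mu\cdot v'$. We also have $\beta(\nu\cdot x/h)=\beta(\mu\cdot x'/h)$, because $\beta$ is even and periodic and $x_i/h\in\mathbb Z$. Their contributions to $p_i(x)$ thus cancel. The term $\nu=e_i$ vanishes because $v_i(x)=0$. So $w+p$ is tangent, and hence so is its interpolant. ∎

**Proof of Lemma 3.** Let $y(t)=\phi^u(x,t)$. Then $\frac d{dt}q(y)=(Dq\,v+Dq\,e)(y)$, so $e(y)=\frac d{dt}q(y)+g(y)$. It follows that
$$\Delta_t(x)=\int_0^tA(x,s)\Delta_s(x)\,ds+q(y(t))-q(x)+\int_0^tg(y(s))\,ds,\tag{6}$$
where $A(x,s)=\int_0^1Dv\big(\phi(x,s)+\lambda\Delta_s(x)\big)\,d\lambda$. Since $A$ is bounded, Grönwall's inequality gives the first estimate.

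Both flows, and therefore $A$, are $C$-Lipschitz in $x$ for $s\in[0,1]$. Subtracting (6) at two points $x,x'$ gives
$$|\Delta_t(x)-\Delta_t(x')|\le C\int_0^t|\Delta_s(x)-\Delta_s(x')|\,ds+C\Big(\max_{0\le s\le 1}\|\Delta_s\|+\|Dq\|+\|Dg\|\Big)|x-x'| .$$
Grönwall's inequality and the first estimate give the second. ∎

## B. Proof of Theorem 1

In this section we write $v$ and $\phi$ for $v^\theta$ and $\phi^\theta$.

Let $G\subset\operatorname{int}\Omega$ be a face. The cone of directions from $y\in G$ into an adjacent cell does not depend on $y$. Hence there is a positively homogeneous Lipschitz map $g_G$ such that
$$v(y+\xi)=v(y)+g_G(\xi)\tag{7}$$
for small $\xi$, uniformly for $y$ in compact subsets of $G$. Thus $\Sigma$ is the union of the faces for which $g_G$ is nonlinear. These have dimension less than $n$, and $v$ is affine near each interior point outside $\Sigma$.

**Claim.** *If a trajectory $x(t)$ is in $\Sigma$ for a set of times of positive measure, then it stays in one face $G\subset\Sigma$ throughout some time interval.*

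Choose $G\subset\Sigma$ such that $Z=\{t:x(t)\in G\}$ has positive measure. Let $f$ be the affine field of an adjacent cell. The derivative of a $C^1$ function of $t$ vanishes almost everywhere on its zero set. So if an affine function $\ell$ vanishes at $x(t)$ for almost every $t\in Z$, then so does the affine function $\nabla\ell\cdot f$.

Iterate this, starting from finitely many affine functions that define the affine hull of $G$. We obtain $t_0\in Z$ such that all the iterates vanish at $x(t_0)$. The $f$-trajectory through $x(t_0)$ is analytic, so it stays in that affine hull, and hence in $G$ for a short time. By uniqueness, it coincides with $x(t)$ during that time. This proves the claim.

**Part (i).** By the claim, every interior trajectory $x(t)=\phi(x,t)$ spends zero time in $\Sigma$. We now argue as in [1]. Let $\dot Y=Dv(x(t))Y$ with $Y(0)=I$. The residual
$$v(\phi(x+\xi,t))-v(x(t))-Dv(x(t))\big(\phi(x+\xi,t)-x(t)\big)$$
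is $O(|\xi|)$ uniformly on bounded time intervals. For almost every $t$, it vanishes once $\xi$ is small. Dominated convergence and Grönwall's inequality give $D\phi(x,t)=Y(t)$.

As $x'\to x$, we have $Dv(\phi(x',t))\to Dv(x(t))$ boundedly for almost every $t$. So $Y(t)$ is continuous in $x$. The same applies to the inverse $\phi(\cdot,-t)$.

**Part (ii).** By the claim, some trajectory satisfies $x(t)\in G\subset\Sigma$ for $t\in[0,t_1]$, with $t_1>0$. Let $\psi_t$ be the flow of $g_G$, which is positively homogeneous. By (7),
$$\phi(x(0)+\xi,t)=x(t)+\psi_t(\xi)$$
for small $\xi$ and $t\in[0,t_1]$. So if $\phi(\cdot,t)$ is differentiable at $x(0)$, then $\psi_t$ is linear. If this happened along a sequence $t\downarrow0$, then $g_G=\lim(\psi_t-\mathrm{id})/t$ would be linear, which it is not.

The set of times in question therefore misses an interval $(0,t_2)$. It is a group, because the inverse of a differentiable bi-Lipschitz homeomorphism of an open set is differentiable. Hence it is discrete.

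**Part (iii).** Fix $v$ and a face $G$ of dimension less than $n$. Let $\Pi\supset G$ be a hyperplane with normal $\nu$, and let $f(x)=Ax+a$ be the field of an adjacent cell. Put
$$W=\{\xi:\nu^TA^k\xi=0\text{ for all }k\ge0\}.$$
Suppose that, for a constant $b$, a trajectory of $v+b$ stays in $G$ for a time interval. Differentiating $\nu\cdot x(t)$ repeatedly gives $f(x(t))+b\in W$. Thus $b\in W-f(\Pi)$.

This affine subspace has direction $W+A\nu^\perp$. Since $W\subset\nu^\perp$ and $AW\subset W$, the quotient $(W+A\nu^\perp)/W$ is a linear image of $\nu^\perp/W$. So the affine subspace has dimension at most $n-1$. There are finitely many faces, so $v+b$ slides only for a null set of $b$. The set of sliding fields is measurable, being semialgebraic by the Cayley–Hamilton theorem. Fubini's theorem completes the proof.

**Part (iv).** Fix a face $G\subset\operatorname{int}\Omega$ of dimension less than $n$, with vertices $\xi_j$, $j\in J_0$. By hypothesis, we can reflect some coordinates ($x_i\mapsto1-x_i$) so that no $\xi_j$ has a coordinate equal to 1. Let $L_j$ be the smallest coordinate subspace containing $\xi_j$, and let $u_j=v(\xi_j)$.

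A CPA field is tangent exactly when it is tangent at the vertices. So the linear map $v\mapsto(u_j)$ takes $\mathcal V^\partial$ onto $\prod_jL_j$. It suffices to show that, for almost every $(u_j)$, no trajectory stays in $G$ for a time interval.

*Tight sets.* For $J\subset J_0$ put $L_J=\sum_{j\in J}L_j$, with $L_\emptyset=\{0\}$. The points $\xi_j$, $j\in J$, are affinely independent and lie in $L_J$. Hence
$$|J|-1\le\dim L_J.\tag{8}$$
Call a nonempty $J$ *tight* if equality holds, that is, if the affine hull of these points is $L_J$. The affine hull of a union of linear subspaces is their sum, so a union of tight sets is tight. Let $J_*$ be the union of all tight sets; it may be empty. Since $L_{J_0}=\mathbb R^n$ and $\dim G<n$, we have $J_*\ne J_0$.

*An eigenvector.* Put $\tilde\xi_j=(\xi_j,1)$ and $\tilde u_j=(u_j,0)$. Define a linear map $M$ on the span of the $\tilde\xi_j$ by $M\tilde\xi_j=\tilde u_j$. Let $E_*$ be the span of $\{\tilde\xi_j:j\in J_*\}$. It equals $L_{J_*}\times\mathbb R$ if $J_*\ne\emptyset$, and $\{0\}$ otherwise. In either case $ME_*\subset E_*$.

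Suppose $x(t)$ stays in $G$ for a time interval. Then $\tilde x=(x,1)$ satisfies $\dot{\tilde x}=M\tilde x$ there, so $E=E_*+\operatorname{span}\{\tilde x(t)\}$ is $M$-invariant. All barycentric coordinates of $x(t)$ in $G$ are positive, so $E\ne E_*$. Take a complex eigenvector of $M$ on $E/E_*$. It gives a nonempty $J\subset J_0\setminus J_*$, nonzero complex numbers $\alpha_j$ ($j\in J$), and $\mu\in\mathbb C$ such that
$$\sum_{j\in J}\alpha_j\tilde u_j-\mu\sum_{j\in J}\alpha_j\tilde\xi_j\in E_*\otimes\mathbb C.\tag{9}$$

*The count.* Fix $J$, normalize one $\alpha_j$ to be 1, and allow the $u_j$ to be complex. Put $m=\dim L_{J\cup J_*}-\dim L_{J_*}$. For fixed $(\alpha,\mu)$, the sum $\sum\alpha_ju_j$ ranges over $L_J\otimes\mathbb C$. So (9) imposes at least $m$ independent affine conditions on $(u_j)$. The admissible pairs $(\alpha,\mu)$ form a set of dimension less than $m$:

- If $J_*\ne\emptyset$, their dimension is at most $|J|$. Since $J_*$ is tight and $J\cup J_*$ is not, (8) gives $|J|<m$.
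- If $J_*=\emptyset$, the last coordinate of (9) gives $\mu\sum\alpha_j=0$, so their dimension is at most $|J|-1$. Since $J$ is not tight, $|J|-1<m$.

The variety of solutions $(\alpha,\mu,u)$ therefore has dimension less than $\sum_{j\in J_0}\dim L_j$. Its projection to the $u$ variables lies in the zero set of a nonzero polynomial, and the real points of that zero set form a null set. There are finitely many choices of $J$ and $G$. ∎

## C. Proof of Theorem 2

**Part (i).** Since $\rho$ is bounded, Lemma 2 applies to $w=v$ with $K$ independent of $h$. Take $v^\theta=w_h$. In Lemma 3 we then have $|q|+|g|\le Ch^3/\rho$.

Along a trajectory of $v^\theta$,
$$\Big|\frac{d\rho}{dt}\Big|\le C|v^\theta|\le C(|v|+h^2)\le C\rho .$$
So $\rho$ changes by a bounded factor in unit time, and Lemma 3 gives the result.

**Part (ii).** We split $v$ into pieces at different distances from its zeros, and use a finer grid for the nearer pieces.

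*Step 1: splitting the field.* The zero set $Z$ of $v$ is finite, and it contains the corners of $\Omega$. By nondegeneracy, $|v|$ is comparable to $\delta=\operatorname{dist}(\cdot,Z)$. Choose $R\in(0,1)$ so that the balls $B(z,2R)$, $z\in Z$, are disjoint, and so that each meets only the sides of $\Omega$ containing its center. Let $\chi$ be smooth, equal to 1 on $B(0,1)$, and supported in $B(0,2)$.

Fix an integer $J\ge1$. Put $h=2^{-J}$ and $h_j=4^{-j}h$, so that $h_j\le8^{-j}$ for $j\le J$. Define $v^{(0)}=v$ and
$$v^{(j)}(x)=\sum_{z\in Z}\chi\big(8^j(x-z)/R\big)\big(v(x)-Dv(z)(x-z)\big),\qquad1\le j\le J.$$
These fields are tangent, because the linearization of $v$ at $z$ is tangent to each side containing $z$. By Taylor's theorem,
$$\|D^kv^{(j)}\|\le C8^{-j(2-k)}\qquad(0\le k\le4).\tag{10}$$

For $0\le j<J$, let $w^{(j)}=v^{(j)}-v^{(j+1)}$. Its second derivative vanishes outside a shell $R8^{-j-1}\le\delta\le C8^{-j}$. On this shell, $\rho_j=(|v|^2+h_j^2)^{1/2}$ is comparable to $8^{-j}$. The same then holds on the cells of $\mathcal Q_{h_j}$ that meet the shell. By (10), Lemma 2 applies to $w^{(j)}$ and $h_j$, with $K$ independent of $j$ and $J$. Let $u_j$ be the corrected interpolant, and let $q_j,r_j$ be the associated fields.

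*Step 2: the error.* Lemma 2 gives $\|D^k(u_j-w^{(j)})\|\le Ch_j^{2-k}$ for $k=0,1$, and
$$\|q_j\|+\|r_j\|\le Ch^38^{-j},\qquad\|Dq_j\|+\|Dr_j\|\le Ch^22^{-j},\qquad\|D^2q_j\|\le Ch2^j .$$
Put $u=\sum_{j<J}u_j$, $q=\sum_{j<J}q_j$ and $r=\sum_{j<J}r_j-v^{(J)}$. Then $e=u-v=Dq\,v+r$. By (10), $\|v^{(J)}\|\le Ch^6$ and $\|Dv^{(J)}\|\le Ch^3$. Summing over $j$, we get
$$\|q\|+\|r\|\le Ch^3,\quad\|Dq\|+\|Dr\|+\|e\|\le Ch^2,\quad\|De\|\le Ch,\quad\|D^2q\|\le C .$$
Hence $g=r-Dq\,e$ satisfies $\|g\|\le Ch^3$ and $\|Dg\|\le Ch^2$. Lemma 3 gives
$$\|\Delta_t\|\le Ch^3,\qquad\|D\Delta_t\|\le Ch^2.\tag{11}$$
It remains to find a regular tessellation with $O(h^{-n})$ cells on which $u$ is CPA.

*Step 3: graded cubes.* Let $\Omega_j=\{x\in\Omega:\delta(x)\le3\sqrt n\,8^{-j}\}$. For $j\ge1$, the field $u_j$ vanishes outside $\Omega_j$. Start with the grid of side $h$. For $j=1,\dots,J-1$ in turn, split each current cube of side $h_{j-1}$ that meets $\Omega_j$ into $4^n$ equal cubes. The final cubes have two properties:

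- A cube that meets $\Omega_j$, $j<J$, has side at most $h_j$. This holds because the sets $\Omega_j$ are nested.
- A cube of side at most $h_{j+1}$ lies in $\Omega_j$. Indeed, its ancestor of side $h_j\le8^{-j}$ meets $\Omega_{j+1}$.

So the sides of touching cubes differ by a factor of at most 4. The number of cubes of side $h_j$ is at most $C8^{-jn}h_j^{-n}=C2^{-jn}h^{-n}$, which gives $O(h^{-n})$ cubes in total. On a cube of side $h_j$, all $u_i$ with $i>j$ vanish.

*Step 4: a face-to-face triangulation.* The tessellation $\mathcal Q_s$ repeats one rational pattern, scaled by $s$. So there is a finite set $\mathcal M\subset\mathbb Z^n\setminus\{0\}$, containing the $e_i$ and depending only on $n$, such that all cell boundaries of $\mathcal Q_s$ lie in the hyperplane arrangement
$$\mathcal A_s=\{\mu\cdot x\in s\mathbb Z:\ \mu\in\mathcal M\}.$$
The arrangement $\mathcal A_{s/4}$ refines $\mathcal A_s$. Hence, in a final cube of side $s$, the field $u$ is affine on each chamber of $\mathcal A_s$.

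For $x\in\Omega$, let $s(x)$ be the least side of a final cube containing $x$. Let $F(x)$ be the face of $\mathcal A_{s(x)}$ containing $x$. All points of $F(x)$ lie in the same grid cubes of side $s(x)$. Those of these grid cubes that lie in $\Omega$ cover a neighborhood of $F(x)$ in $\Omega$, and each is contained in a final cube. So $s(\cdot)$ is constant on $F(x)$, and the sets $F(x)$ partition $\Omega$.

If $y$ is in the relative boundary of $F(x)$, then $s(y)\le s(x)$, so $F(y)$ lies in that relative boundary too. We can therefore triangulate by induction on dimension, coning the triangulated boundary of each $F(x)$ from its centroid. The result is face-to-face, and $u$ is CPA on it.

On a final cube of side $s$, the function $s(\cdot)$ takes only the values $s$ and $s/4$. It is determined by which neighboring grid cubes of side $s/4$ are final. So, up to translation and scaling, there are finitely many patterns, depending only on $n$. The triangulation is thus $\sigma_n$-regular and has at most $C2^{Jn}$ cells. Take the largest $J$ with $C2^{Jn}\le N$ and apply (11).

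**Diffeomorphisms.** In both constructions, each cell lies in a cube of side at most $\frac12$, so no cell meets two opposite sides. By Theorem 1(iv), an arbitrarily small perturbation within $\mathcal V^\partial$ removes sliding. Absorbing this perturbation into $e$ and $r$ preserves all the estimates, and Theorem 1(i) applies. ∎

## D. Proof of Lemma 4

Property (a) says that $|v|+|\det Dv|>0$ on $\Omega$. Property (b) requires $T(x)\ne x$ and the injectivity of a linear map that depends continuously on the derivatives of $T$ and $T^2$ up to order three. So (a) and (b) are open, and clearly so is (c). It suffices to show that each is dense.

**(a)** Add to $v$ the field with components $s_ix_i(1-x_i)$, where $s\in\mathbb R^n$. Consider a face of the cube, possibly its interior, with free coordinates $I$. The zeros on this face solve
$$\frac{v_i(x)}{x_i(1-x_i)}=-s_i\qquad(i\in I).$$
By Sard's theorem, for almost every $(s_i)_{i\in I}$, the $I\times I$ block of the Jacobian is invertible at all these zeros. They are then countably many, and they do not depend on the other $s_i$.

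For $i\notin I$, tangency implies that row $i$ of the Jacobian vanishes except for its diagonal entry $\partial_iv_i\pm s_i$. For almost every $s_i$, this entry is nonzero at all these zeros. By Fubini's theorem, (a) holds for almost every $s$.

**(b)** The rank condition in rigidity involves only the Taylor polynomials of degree three of $F_1=T$ and $F_2=T^2$ at $x$. It is unchanged by translating the source, or by composing each $F_k$ on the left with an invertible affine map. So normalize to $x=0$, $F_k(0)=0$ and $DF_k(0)=I$.

We first check that the condition holds for
$$F_1(y)=(y_i+y_i^3)_i,\qquad F_2(y)=(y_i+y_i^2)_i .$$
Let $f_0=b+Ay$, and suppose that $R_1$ and $R_2$ vanish to second order. The quadratic part of $R_1$ is $(3b_iy_i^2)_i$, so $b=0$. The constant and linear parts of $R_2$ then give $f_2=Ay$. Its quadratic part gives
$$2y_i(Ay)_i=\sum_jA_{ij}y_j^2\qquad\text{for all }i.$$
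Comparing the coefficients of each $y_j^2$ yields $A=0$. Thus $f_0=0$, and then $f_1=f_2=0$. Consequently, for any fixed values and invertible first derivatives of $F_1,F_2$, the rank condition holds off the zero set of a nonzero polynomial in their quadratic and cubic coefficients.

Now take $v\in\mathcal X$; we may assume $v\ne0$. The times at which its flow is the identity form a proper closed subgroup of $\mathbb R$. So, after rescaling $v$ slightly, $T^2\ne\mathrm{id}$. Choose an interior point $x_0$ with $T^2(x_0)\ne x_0$. The points $x_k=T^k(x_0)$, $k=0,1,2$, are then distinct.

Let $\Phi=\mathrm{id}+\chi_1P_1+\chi_2P_2$. Here $P_k$ is a vector polynomial with only quadratic and cubic terms in $y-x_k$, and $\chi_k$ is a fixed smooth cutoff equal to 1 near $x_k$. The two cutoffs have disjoint supports that avoid $x_0$ and $\partial\Omega$. For small $P_k$, the map $\Phi$ is a diffeomorphism. The field $\Phi_*v=(D\Phi\,v)\circ\Phi^{-1}$ tends to $v$ in $\mathcal X$ as the $P_k$ tend to zero.

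Near $x_0$, the time-$k$ map of $\Phi_*v$ is $T^k+P_k\circ T^k$. Its quadratic and cubic coefficients are a bijective affine function of those of $P_k$. Hence rigidity at $x_0$ holds for some arbitrarily small $P_1,P_2$.

**(c)** The resultant of $n$ quadratic forms in $n$ variables is a nonzero polynomial in their coefficients. It vanishes whenever the forms have a common nonzero root. Adding a small quadratic field, cut off near an interior point, makes the resultant of the components of $D^2v$ nonzero at that point. ∎

## E. Proof of Theorem 3 and Corollary 1

**Part (i).** Let $\varepsilon=\|T^\theta-T\|$. Since $T$ is Lipschitz,
$$\|(T^\theta)^k-T^k\|\le C\varepsilon\qquad(k=1,2).\tag{12}$$

*Step 1: uniform rigidity.* For a point $x$, write $x_k=T^k(x)$ and $f_k(y)=b_k+A_k(y-x_k)$, $k=0,1,2$. Put $M=\max_k(|b_k|+|A_k|)$. Let $P_k$ be the Taylor polynomial of degree two at $x$ of the field $R_k$ in (3).

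By (b) and continuity, there is an interior ball $U$ such that, for all $x\in U$ and all $f_0,f_1,f_2$:

- $|T(x)-x|\ge c$;
- some coefficient of $P_1$ or $P_2$, in powers of $y-x$, has size at least $cM$.

Since $T$ is $C^4$, we also have $|R_k(y)-P_k(y)|\le CM|y-x|^3$.

*Step 2: three balls inside cells.* The cells are convex, so the points within distance $r$ of a cell boundary fill a volume of at most $r\operatorname{per}(\mathcal P)$. The preimages of this set under $T$ and $T^2$ have volume at most $Cr\operatorname{per}(\mathcal P)$.

Take $r=c_0/\operatorname{per}(\mathcal P)\le c_0$, where $c_0$ is small and depends only on $n$ and $v$. Then there is $x\in U$ such that each ball $B(x_k,r)$, $k=0,1,2$, lies in a cell. Let $f_k$ be the affine field equal to $v^\theta$ on that ball.

We shall show that $\varepsilon\ge cr^3$, so we may assume $\varepsilon\le r^3$. Then $f_0\ne0$, since otherwise $T^\theta(x)=x$ and $\varepsilon\ge c$. Thus
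$$0<m:=\max_k(|b_k|+r|A_k|)\le M .$$
Fix $\eta\in(0,\frac14)$, depending only on $T$, such that $T^k$ maps $B(x,2\eta r)$ into $B(x_k,r/2)$ for $k=1,2$. By (12), for small $c_0$, the map $(T^\theta)^k$ sends this ball into $B(x_k,r)$.

*Step 3: a ball on which $R_k$ is nearly constant.* Choose $k\in\{1,2\}$ and $y_0\in\overline B(x,\eta r)$ to maximize $p_*=|P_k(y_0)|$. Rescale the ball to unit size and use the equivalence of norms on quadratic polynomials. This gives $p_*\ge cMr^2$, and $|DP_k|\le Cp_*/r$ on $B(x,2\eta r)$.

For small $c_0$, the Taylor remainder $CMr^3$ is at most $p_*/4$. So there is a constant $\eta'\in(0,\eta)$ such that
$$|R_k-P_k(y_0)|\le p_*/2\quad\text{on }\overline B(y_0,\eta'r).\tag{13}$$

*Step 4: commutation.* Let $y(t)=\phi^\theta(y_0,t)$ and $t_0=\eta'r/m$. The speed in $B(x,r)$ is at most $m$, so $y(t)\in\overline B(y_0,\eta'r)$ for $0\le t\le t_0$. Put
$$z(t)=T^k(y(t))-(T^\theta)^k(y(t)).$$
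The curve $(T^\theta)^k(y(t))=\phi^\theta(y_0,t+k)$ is itself a trajectory of $v^\theta$, and it lies in $B(x_k,r)$. Hence
$$\dot z=R_k(y(t))+A_kz .$$
We have $|z|\le C\varepsilon$ by (12), and $t_0|A_k|\le1$. Integrating and using (13) gives
$$\tfrac12t_0p_*\le\Big|\int_0^{t_0}R_k(y(t))\,dt\Big|\le C\varepsilon .$$
Since $t_0p_*\ge cr^3M/m\ge cr^3$, the first bound follows.

If $\mathcal P$ is $\sigma$-regular, a cell of volume $V$ has surface measure at most $C\sigma^{n-1}V^{(n-1)/n}$. Hölder's inequality then gives $\operatorname{per}(\mathcal P)\le C\sigma^{n-1}N_c^{1/n}$, which yields the second bound.

**Part (ii).** Now let $\varepsilon=\max_{0\le t\le1}\|\phi^\theta(\cdot,t)-\phi(\cdot,t)\|$. By (c), there is $\kappa>0$ such that $|D^2v[\xi,\xi]|\ge\kappa|\xi|^2$ on a small interior ball $U$.

Some cell meets $U$ in a convex set of volume at least $c/N_c$. By John's theorem, every convex body contains an ellipsoid with at least $n^{-n}$ times its volume. So this set contains an ellipsoid $E$ of volume at least $c/N_c$. Let $z$ be its center, and let $a\ge b$ be its largest and smallest semi-axes. For $n\le3$,
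$$a^2b\ge(a^{n-1}b)^{3/n}\ge cN_c^{-3/n}.\tag{14}$$

On $E$ we have $v^\theta-v=P+O(a^3)$, where $P$ is a quadratic polynomial with $D^2P=-D^2v(z)$. Let $p_*=|P(y_0)|$ be the maximum of $|P|$ on the concentric ellipsoid of half the size. A second difference along the longest axis gives $p_*\ge\kappa a^2/16$.

We fix $U$ so small that the remainder $O(a^3)$ is at most $\kappa a^2/64$. Map $E$ to the unit ball and use the equivalence of norms. This gives $\eta>0$, depending only on $n$, such that
$$|v^\theta-v-P(y_0)|\le p_*/2\quad\text{on }B(y_0,\eta b)\subset E .$$

If $\varepsilon\ge\eta b/2$, we are done by (14), since $a\le1$. Otherwise, $y(t)=\phi^\theta(y_0,t)$ stays in this ball until time $t_0=\eta b/(2+2\|v\|)$. Therefore
$$\tfrac12t_0p_*\le\Big|\int_0^{t_0}(v^\theta-v)(y(t))\,dt\Big|=\Big|y(t_0)-\phi(y_0,t_0)-\int_0^{t_0}\big(v(y(t))-v(\phi(y_0,t))\big)dt\Big|\le C\varepsilon .$$
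So $\varepsilon\ge ca^2b$, and (14) completes the proof. ∎

**Corollary 1** follows from Theorem 2(ii) and Theorem 3(i). ∎
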